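\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{assumption}{Assumption A}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\ARMA{\textsc{arma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{A Mixed Determinant Portmanteau Test with Many Lags}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mixed portmanteau statistic of Mahdi and Fisher is the log-determinant of a matrix of serial correlations among \ARMA{} residuals and their squares. Its null distribution was derived for normal innovations and a fixed number of lags $m$. We restore the lag-zero cross-correlation to the matrix and prove a central limit theorem for every diverging $m\le\bar c n$, where $n$ is the length of the series and $\bar c<1/2$. The innovations need eight moments and may be skewed or discrete. The theorem also covers the original statistic when the third moment is zero. In that case the fixed-lag approximation is valid, among sequences $m=o(n)$, if and only if $m=o(n^{2/3})$. When $m$ is proportional to $n$, the innovation law enters through a single kurtosis parameter, which can be estimated. The limit theorem holds for any number of powers of the residuals and includes the Pe\~na--Rodr\'iguez statistic.
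\end{abstract}

\noindent\textbf{Keywords:} Block Toeplitz matrix; Log-determinant; Many lags; Nonlinear time series; Portmanteau test.

\section{Introduction}

A linear model is adequate for a time series only if it leaves no serial dependence in the residuals. Since the work of \cite{BP}, this has been checked with portmanteau statistics, which pool residual correlations over the first $m$ lags. Longer series invite larger values of $m$. It is therefore important to know how many lags a reference distribution will tolerate, and what should replace it beyond that point.

Mahdi and Fisher \cite{MF} pool the correlations among residuals and squared residuals through a log-determinant $C_m$. Their main theorem gives a weighted chi-square limit for fixed $m$ and normal innovations. It rests on the fact that the correlation matrix is close to the identity, so that $C_m$ is nearly a sum of squares. This fails when $m$ is comparable to the sample size $n$: the sample autocovariance matrix of white noise then has a limiting spectral distribution with unbounded support \cite{BBS}.

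This article obtains the null distribution from slowly growing lags up to lags proportional to $n$. We work with a version $T_m$ of $C_m$ that keeps the lag-zero cross-correlation. Theorem~\ref{thm:main} states that
\[
\frac{T_m-\mu_{n,m}}{(s_{n,m}^2+\kappa\tau_{n,m}^2)^{1/2}}\xrightarrow{D}\mathcal N(0,1)
\qquad\text{whenever } m\to\infty,\quad m\le\bar cn,\quad\bar c<\tfrac12 .
\]
The constants $\mu_{n,m},s_{n,m},\tau_{n,m}$ depend only on $n$ and $m$, and $\kappa$ is a kurtosis parameter of the innovations. The same limit holds for $C_m$ when the innovations have zero third moment. Two thresholds follow. The fixed-lag centering fails at $m\asymp n^{2/3}$, and the kurtosis matters only at $m\asymp n$.

Section~\ref{sec:model} sets out the model and reviews earlier tests. Section~\ref{sec:test} defines the statistic, derives its distribution and explains how to calibrate it. Section~\ref{sec:size} determines the limiting size of the tests that use fixed-lag critical values. Section~\ref{sec:disc} discusses the scope of the results.

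\section{Time Series Modeling}\label{sec:model}

Let $z_1,\dots,z_n$ be observations from the stationary \ARMA$(p,q)$ model
\[
\Phi_p(\mathsf B)(z_t-\mu)=\Theta_q(\mathsf B)\varepsilon_t .
\]
Here $\mathsf B$ is the backshift operator. The polynomials have constant term one, no common zero, and no zero in the closed unit disc. The residuals are $\hat\varepsilon_t=\sum_{j=0}^{t-1}\hat\pi_j(z_{t-j}-\hat\mu)$, where $\sum_j\hat\pi_jx^j=\hat\Phi_p(x)/\hat\Theta_q(x)$. We use the first $d$ powers of the residuals, with $d$ fixed. The mixed test of \cite{MF} has $d=2$. The following is assumed throughout.

\begin{assumption}
The $\varepsilon_t$ are independent and identically distributed (iid) with mean zero and $\E|\varepsilon_t|^{4d}<\infty$, and their support has more than $2d$ points. The parameter estimators are $\sqrt n$ consistent. The lag satisfies $1\le m\le\bar cn$ for a constant $\bar c<1/d$.
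\end{assumption}

Let $f=(f_1,\dots,f_d)'$ be the orthonormal polynomials of degrees $1,\dots,d$ for the law of $\varepsilon_t$. Put
\[
Y_t=f(\varepsilon_t),\qquad \kappa=\E|Y_t|^4-d(d+2).
\]
The $Y_t$ are iid with mean zero, covariance $I_d$ and finite fourth moments. The number $\kappa$ is Mardia's excess kurtosis of $(\varepsilon_t,\dots,\varepsilon_t^d)$. Since $|f|^2$ has degree $2d$, we have $\kappa+2d=\Var|Y_t|^2>0$. Normal innovations give $\kappa=20$ when $d=2$.

\subsection{Portmanteau Review}

Write $\hat\rho_{ab}(k)$ for the sample correlation between $\hat\varepsilon_t^a$ and $\hat\varepsilon_{t+k}^b$. Sums of squares of $\hat\rho_{11}(k)$ give the tests of \cite{BP,LB}. The test of \cite{ML} uses $\hat\rho_{22}(k)$, and those of \cite{PV} use $\hat\rho_{12}(k)$ and $\hat\rho_{21}(k)$. Determinant statistics were introduced in \cite{PR1,PR2} and extended to vector series in \cite{MM}. Slow convergence to the fixed-lag limit was reported in \cite{LM}, where Monte Carlo calibration was recommended.

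In \cite{MF} the four Toeplitz matrices $(\hat\rho_{ab}(j-i))_{0\le i,j\le m}$, $a,b=1,2$, are assembled into a matrix $\hat R(m)$, with $\hat\rho_{12}(0)$ replaced by zero. For normal innovations, least squares estimation and fixed $m$, the main theorem there is
\begin{equation}\label{eq:MF}
C_m=-\frac nm\log\det\hat R(m)\xrightarrow{D}\sum_{i=1}^{4m}\lambda_i\chi^2_{1,i}.
\end{equation}
The $\lambda_i$ are the eigenvalues of $\Sigma W$. The diagonal matrix $W$ holds four copies of the weights $w_k=(m+1-k)/m$, $1\le k\le m$. The matrix $\Sigma$ is $\operatorname{diag}(I_m-\mathcal Q,I_{3m})$, where $I_m-\mathcal Q$ is the limiting covariance of the residual autocorrelations \cite{McL}; here $0\le\mathcal Q\le I_m$ and $\operatorname{rank}\mathcal Q\le p+q$. The limit in \eqref{eq:MF} and its gamma approximation in \cite{MF} both have mean $2m+O(1)$ and variance $8m/3+O(1)$. Later mixed tests allow more general models and transformations of non-normal errors \cite{Mahdi,JN}. They are quadratic forms with a fixed number of lags.

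For diverging $m=o(n)$, Hong \cite{Hong} proved that weighted sums of squared autocorrelations are asymptotically normal, and \cite{DR} treated vector series. Hong also studied Hellinger and Kullback--Leibler statistics by reducing them to the quadratic one. Our short-lag result, Lemma~\ref{lem:short}, is of this type. Beyond $m=o(n^{2/3})$ the reduction is false for the determinant.

For large random Toeplitz matrices, central limit theorems for traces of polynomials are given in \cite{Ch09,LSW,KMS}, with fourth-moment corrections for non-normal entries. They do not cover the logarithm, which is singular at zero, or estimated residuals. We know of no earlier null limit for a determinant portmanteau statistic at $m\asymp n^{2/3}$ or beyond.

\section{Proposed Test Statistic}\label{sec:test}

Put $M=m+1$ and $c=m/n$. Let $y=(y_1,\dots,y_n)$ be a sequence in $\R^d$, extended by zero to other indices. Define
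\[
\gamma(k)=\frac1n\sum_sy_sy_{s+k}',\qquad
\Gamma=\big(\gamma(j-i)\big)_{0\le i,j\le m},\qquad
\Gamma_0=I_M\otimes\gamma(0),\qquad A=\Gamma-\Gamma_0,
\]
and
\[
T(y)=-\frac nm\big(\log\det\Gamma-\log\det\Gamma_0\big).
\]
This function is unchanged when every $y_t$ is multiplied by the same invertible matrix.

The statistic $T_m$ is the value of $T$ at the vectors $(\hat\varepsilon_t,\dots,\hat\varepsilon_t^d)'$, centered at their sample mean. Up to scale, it is the statistic of \cite{MM} applied to powers of the residuals, and for $d=1$ it is that of \cite{PR2}. For $d=2$ it is obtained from $C_m$ by restoring $\hat\rho_{12}(0)$ and dividing the determinant by $(1-\hat\rho_{12}^2(0))^M$. Either statistic is set to $+\infty$ if its matrix is not positive definite.

Let $Z=(Z_1,\dots,Z_n)$ be iid $\mathcal N(0,I_d)$, independent of the data. The calibration constants are
\begin{equation}\label{eq:const}
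\mu_{n,m}=\E T(Z),\qquad s_{n,m}^2=\Var T(Z),\qquad
\tau_{n,m}^2=\frac1{4d^2}\sum_{t=1}^n\Cov\big(T(Z),|Z_t|^2\big)^2 .
\end{equation}
Bessel's inequality gives $2d\,\tau_{n,m}^2\le s_{n,m}^2$.

\subsection{Distribution of Proposed Statistic}

We first expand the residuals and treat short lags. We then bound the small eigenvalues of $\Gamma$ and evaluate the constants \eqref{eq:const}. The remaining lemmas compare $T_m$ with $T(Z)$ at long lags.

Positive constants are denoted by $K$ and $a$ and may change from line to line, and $n$ is taken large. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_r$ for the Schatten norm. The derivative in the direction of a sequence $u$ is $D_u$. The gradient in $y_t$ is $\nabla_t$, and $\partial_t^k$ is any partial derivative of order $k$ in the coordinates of $y_t$.

Let $X(y)$ be the matrix with blocks $n^{-1/2}y_{t+i}$, for $0\le i\le m$ and $1-m\le t\le n$. Let $J_y(\omega)=n^{-1/2}\sum_ty_te^{-\ii t\omega}$. Then $\Gamma=XX'$ and
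\begin{equation}\label{eq:X}
\|X(y)\|\le\sup_\omega|J_y(\omega)|\le n^{-1/2}\sum_t|y_t|,\qquad \|X(y)\|_2=(M/n)^{1/2}|y|.
\end{equation}
If $H$ is a symmetric block Toeplitz matrix of order $dM$ with symbol $h$, then
\begin{equation}\label{eq:symbol}
\|H\|_r^r\le\frac{dM}{2\pi}\int_0^{2\pi}\|h(\omega)\|^r\,d\omega,\qquad r\ge1.
\end{equation}
To see this, apply Jensen's inequality to the Rayleigh quotient of each vector of an orthonormal eigenbasis. The squared norms of their Fourier transforms sum to $dM$ at every $\omega$.

We use two further facts. First, consider a multilinear form of fixed degree in independent centered vectors with bounded $r$th moments, $r\ge2$. By iteration of Burkholder's inequality, its $L^r$ norm is at most $K$ times the Euclidean norm of its coefficients. With \eqref{eq:symbol}, this gives for such vectors
\begin{equation}\label{eq:Amom}
\E\|A\|_r^r\le KMc^{r/2}.
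\end{equation}
Second, by the second order Poincar\'e inequality \cite[Theorem 2.2]{Ch09}, for $H\in C^2$ with $\E H(Z)^4<\infty$ the total variation distance between $H(Z)$ and the normal law with the same mean and variance is at most
\begin{equation}\label{eq:SOP}
2\sqrt5\,\big(\E|\nabla H(Z)|^4\big)^{1/4}\big(\E\|\nabla^2H(Z)\|^4\big)^{1/4}\big/\Var H(Z).
\end{equation}

The vector $Y_t1\{|Y_t|\le n^{1/4}\}$ has mean $\nu=O(n^{-3/4})$ and covariance $S=I_d+O(n^{-1/2})$. Put
\[
Y_t^*=S^{-1/2}\big(Y_t1\{|Y_t|\le n^{1/4}\}-\nu\big),
\]
so that $|Y_t^*|\le2n^{1/4}$. With probability tending to one, none of $Y_1,\dots,Y_n$ is truncated. A \emph{hybrid} is an iid sequence $V=(V_1,\dots,V_n)$ whose common law is a mixture of the laws of $Y_1^*$ and $Z_1$. All bounds for hybrids are uniform in the mixing weight.

\begin{lemma}\label{lem:res}
The sequence $f(\hat\varepsilon_t)$, centered at its sample mean, equals $Y+U$, where
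\begin{equation}\label{eq:U}
U_t=n^{-1/2}\Big\{b+\sum_{j=0}^{t-1}B_jY_{t-j}+\sum_{j=1}^{t-1}\tilde B_j(Y_{t-j}\otimes Y_t)\Big\}+r_t .
\end{equation}
Here $|b|+\sum_t|r_t|\le K_n$ and $\|B_j\|+\|\tilde B_j\|\le K_n\rho^j$, with $K_n=O_p(1)$ and a constant $\rho<1$. For $j\ge1$, $B_j$ is a scalar multiple of $\E[\dot f(\varepsilon_1)]e_1'$, where $\dot f$ is the derivative of $f$. With probability tending to one, $S^{-1/2}(Y+U)=Y^*+U^*$, where $U^*$ has the form \eqref{eq:U} in terms of $Y^*$, with bounds of the same kind.
\end{lemma}

\begin{proof}
On a fixed disc of radius greater than one, $\hat\Phi_p\Theta_q/(\hat\Theta_q\Phi_p)=1+O_p(n^{-1/2})$ uniformly. This function equals one at zero. Cauchy's estimates give
\[
\hat\varepsilon_t-\varepsilon_t=\Delta_t+\iota_t,\qquad
\Delta_t=n^{-1/2}\Big(\zeta_0+\sum_{j=1}^{t-1}\zeta_j\varepsilon_{t-j}\Big),
\]
with $|\zeta_j|\le K_n\rho^j$ and an initial-value term $|\iota_t|\le K_n\rho^t$. In particular $\max_t|\Delta_t+\iota_t|=O_p(1)$. Taylor's formula gives $f(\hat\varepsilon_t)=Y_t+\dot f(\varepsilon_t)\Delta_t+r_t$, where
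\[
\sum_t|r_t|\le O_p(1)\sum_t(\Delta_t^2+|\iota_t|)(1+|Y_t|)=O_p(1).
\]
Now $\dot f(\varepsilon_t)$ is an affine function of $Y_t$, and $\varepsilon_s$ is a multiple of $e_1'Y_s$. This gives \eqref{eq:U} before centering. Any sequence of that form has norm $O_p(1)$, so the sample mean is $O_p(n^{-1/2})$ and can be absorbed in $b$. For the last claim, substitute $Y_t=S^{1/2}Y_t^*+\nu$ and move the geometric tails into $r_t$.
\end{proof}

For a fixed invertible matrix $P$, put $\Pi=PP'$ and
\[
Q_P(y)=n\sum_{k=1}^mw_k\|P\gamma(k)P'\|_2^2 .
\]
At $y=Z$, the entries of $\gamma(k)$ are Gaussian quadratic forms whose matrices have norm at most $1/n$. A joint cumulant of $r\ge2$ entries is therefore $O(n^{1-r})$. The entries of $\sqrt n\gamma(k)$, $k\ge1$, are centered and uncorrelated, with variance $1-k/n$. Rotating so that $P$ is diagonal, we obtain
\begin{equation}\label{eq:Qmom}
\begin{split}
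\E Q_P(Z)&=(\tr\Pi)^2\Big\{\frac{m+1}2-\frac{(m+1)(m+2)}{6n}\Big\},\\
\Var Q_P(Z)&=\tfrac23(\tr\Pi^2)^2m+O(1+mc).
\end{split}
\end{equation}

\begin{lemma}\label{lem:short}
Let $m\to\infty$ with $m\le\sqrt n/\log n$. Then $(T_m-d^2m/2)/\sqrt m\xrightarrow{D}\mathcal N(0,2d^2/3)$. If $d=2$ and $\varrho=\operatorname{corr}(\varepsilon_t,\varepsilon_t^2)$, then also
\[
(C_m-2m)/\sqrt m\xrightarrow{D}\mathcal N\big(0,\,8(1+\varrho^2)^2/3\big).
\]
\end{lemma}

\begin{proof}
Let $\gamma$ and $\hat\gamma$ be the autocovariances of $Y$ and $Y+U$. Then $\hat\gamma(0)=I_d+O_p(n^{-1/2})$. We claim that, for $k\ge1$,
\begin{equation}\label{eq:gammahat}
\hat\gamma(k)=\gamma(k)+n^{-1/2}B_k'+\mathcal E_k,\qquad \sum_{k=1}^m\|\mathcal E_k\|_2^2=O_p(mn^{-3/2}).
\end{equation}
The term quadratic in $U$ is at most $|U|^2/n$. The terms linear in $r$ are at most $2K_n\max_t|Y_t|/n=O_p(n^{-3/4})$. One term is $n^{-3/2}\sum_{s\le n-k}Y_sY_s'B_k'$, from which we subtract $n^{-1/2}B_k'$. Every other term is a coefficient from \eqref{eq:U} times $n^{-3/2}$ times a sum of centered products. Each product has bounded variance and shares a time index with boundedly many others. So each such sum has $L^2$ norm $O(\sqrt n)$, as does $\sum_{s\le n-k}Y_sY_s'-nI_d$. Minkowski's inequality in $j$ proves \eqref{eq:gammahat}.

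Both statistics equal $-(n/m)\log\det(I+\hat A)$, where $\hat A=(I\otimes\hat P)A(Y+U)(I\otimes\hat P)'$ and $\hat P=P+O_p(n^{-1/2})$. For $T_m$ we have $P=I_d$. For $C_m$, $\Pi$ is the correlation matrix of $(\varepsilon_t,\varepsilon_t^2)$. By \eqref{eq:Amom} and \eqref{eq:gammahat}, $\|\hat A\|_2=O_p(m/\sqrt n)=o_p(1)$ and $\|\hat A\|_3^3=O_p(mc^{3/2})$. Since $\tr\hat A=0$ and $nc^{3/2}=o(\sqrt m)$, the statistic equals
\begin{equation}\label{eq:quad}
\sum_{k=1}^mw_k\big\|P\{\sqrt n\gamma(k)+B_k'\}P'\big\|_2^2+o_p(\sqrt m).
\end{equation}
This expansion also holds for fixed $m$. The $B_k$ decay geometrically, so the sum is $Q_P(Y)+O_p(1)$.

Next replace the $Y_t$ by the $Z_t$ one at a time. As a function of its $t$th argument $x$, $Q_P$ is a constant plus $(b_1+b_2)'x+x'Hx$. The linear coefficient is a sum of $O(mn)$ monomials with time indices $s,s+k,t\pm k$ and coefficients $O(1/n)$. Each monomial occurs boundedly often. Let $b_1$ collect those with three distinct indices, and $b_2$ the $O(m)$ others. Also $\|H\|\le Kn^{-1}\sum_{0<|k|\le m}|y_{t+k}|^2$. Hence $b_1$ is $O(\sqrt c)$ in $L^4$, while $b_2$ and $H$ are $O(c)$ in $L^2$.

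Put $\alpha=b_1'x/\sqrt m$ and $\beta=(b_2'x+x'Hx)/\sqrt m$. For fixed real $\xi$,
\begin{equation}\label{eq:exp}
e^{\ii\xi(\alpha+\beta)}=1+\ii\xi(\alpha+\beta)-\tfrac12\xi^2\alpha^2+O(|\alpha|^3+|\alpha\beta|+\beta^2).
\end{equation}
The explicit terms have the same conditional mean for $x=Y_t$ and $x=Z_t$. The expected errors sum over $t$ to $O(n^{-1/2}+\sqrt c)$. It therefore suffices to treat $Q_P(Z)$.

For unit $u,v$, the array $(\sqrt n\gamma(k))_{k\le m}$ has first derivative of norm at most $2\|X\|$ and second derivative of norm at most $2\sqrt c$. Thus
\[
|\nabla Q_P|\le K\|X\|Q_P^{1/2},\qquad \|\nabla^2Q_P\|\le K\{\|X\|^2+(cQ_P)^{1/2}\}.
\]
Here $\|X\|^2\le\sum_{|k|\le m}\|\gamma(k)\|$ and $Q_P/m$ have bounded moments of all orders. The bound \eqref{eq:SOP} is $O(m^{-1/2})$, and \eqref{eq:Qmom} gives the two limits.
\end{proof}

At long lags the singularity of the logarithm must be controlled. We use the method of nets and small-ball probabilities from random matrix theory (see \cite{RV}), localized in frequency. The count of net points is an ellipsoidal analogue of Ball's bound for sections of a cube \cite{Ball}.

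\begin{lemma}\label{lem:eig}
Let $V$ be a hybrid and $1/n\le x\le1$. There is a random variable $N(x)$ with
\[
\E N(x)\le Kn\exp(-a\log^2x)
\]
such that, for every constant sequence $b$, the matrix $\Gamma(V+b)$ has at most $N(x)$ eigenvalues in $[0,x]$.
\end{lemma}

\begin{proof}
Put $\delta=x^{1/3}$, $\ell=\log(1/\delta)$ and $L=5\ell^{3/2}$. We may assume that $\ell$ is large. Let $\omega_j=2\pi j/n$ and $J_j=J_V(\omega_j)$ for $j\in\mathbb Z_n$. Fix $\theta\in(d\bar c,1)$ and an integer $D\ge an$ with $d(M+2D)\le\theta n$. Let $\mathcal W$ be the real vector space of sequences
\[
w_j=\sum_{k=-D}^{m+D}v_ke^{\ii k\omega_j},\qquad v_k\in\R^d,\qquad |w|^2=\sum_{j\in\mathbb Z_n}|w_j|^2 .
\]
Let $I_h$ be the set of $j$ within cyclic distance $\ell^{3/2}$ of $h$ or $-h$. It has at most $L$ elements. Call $w\in\mathcal W$ \emph{localized at $h$} if $|w|=1$ and $\sum_{j\notin I_h}|w_j|^2\le\delta^2$. Call $h$ \emph{bad} if some such $w$ satisfies $|w_j'J_j|\le\delta$ for all $j\in I_h\setminus\{0\}$. The first three steps show that
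\begin{equation}\label{eq:bad}
\Pr(h\text{ is bad})\le Ke^{-a\ell^2}.
\end{equation}

\emph{Step 1: a localized vector is spread out.}
Let $k_j$ be the least nonnegative integer with $|w_j|\le\delta e^{k_j}$. Call $(k_j)$ the profile of $w$, and put $H=\sum_jk_j$. We have $k_j=k_{-j}\le\ell+1$, and $k_j=0$ outside $I_h$. So there are at most $(\ell+2)^L$ profiles. We claim that $H\ge a\ell^2$.

Let $\mathcal S=\{j:|w_j|>\sqrt\delta\}$, with $N\le L$ elements, and let $g(k)=\sum_{j\in\mathcal S}w_je^{-\ii k\omega_j}$. The corresponding sum over all $j$ vanishes on the gap $m+D<k<n-D$, which contains at least $(1-\theta)n$ integers. By Parseval's identity, the sum of $|g(k)|^2$ is at most $n(L+1)\delta$ over the gap and at least $n/2$ over a full period.

Tur\'an's first main theorem \cite{Turan} states that, if $|\zeta_j|\ge1$ and $r\ge0$ is an integer, then
\[
\max_{r<i\le r+N}\Big|\sum_{j=1}^Nb_j\zeta_j^i\Big|\ge\Big(\frac N{2e(r+N)}\Big)^N\Big|\sum_{j=1}^Nb_j\Big|.
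\]
Let $k_0$ be one of the $n$ integers preceding the gap. The progression starting at $k_0$ with step $\lfloor(1-\theta)n/N\rfloor$ has $N$ consecutive terms in the gap, reached within $KN$ steps. Apply the theorem to each coordinate of $g$ along this progression, square, and sum over $k_0$. Each point of the gap is used at most $KN$ times. Hence $1/2\le K^N(L+1)\delta$, so $N\ge a\ell$. The claim follows from $H\ge N\ell/2$.

\emph{Step 2: a net for each profile.}
Diagonalize the form $\sum_je^{-2k_j}|w_j|^2$ on $\mathcal W$, with orthonormal eigenvectors $e^{(i)}$ and eigenvalues $\beta_i^{-2}$. All $\beta_i\ge1$, and at most $2dL$ of them exceed one. Jensen's inequality gives $\log\beta_i\le\sum_jk_j|e_j^{(i)}|^2$. The sum $\sum_i|e_j^{(i)}|^2$ does not depend on the orthonormal basis, and the trigonometric basis shows that it equals $d(M+2D)/n$. Therefore
\[
\sum_i\log\beta_i\le\theta H .
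\]
On localized vectors with the given profile, the form is at most $(L+1)\delta^2$. Cut each coordinate with $\beta_i>1$ into intervals of length $\delta$. This divides these vectors into at most $(KL)^{2dL}e^{\theta H}$ classes of diameter at most $K\sqrt L\,\delta$. Choose one representative from each class.

\emph{Step 3: the probability for one representative.}
A hybrid satisfies $\E e^{\lambda'V_t}\le e^{K|\lambda|^2}$ for $|\lambda|\le n^{-1/4}$, so $\E e^{|J_j|}\le K$. Outside an event of probability $KLe^{-\ell^2}$, we thus have $\max_{j\in I_h}|J_j|\le\ell^2$. If $h$ is then bad, some representative $w$ has $|w_j'J_j|\le\ell^3\delta$ on $I_h\setminus\{0\}$.

Fix $w$, and consider the indices $0<j<n/2$ with $k_j\ge1$. For these, $\zeta_j=w_j'J_j/|w_j|$ must satisfy $|\zeta_j|\le r_j$, where $r_j=\ell^3e^{1-k_j}\ge\delta$. For complex $\lambda_j$, write $\operatorname{Re}\sum_j\bar\lambda_j\zeta_j=\sum_tx_t'V_t$. Orthogonality gives $\sum_t|x_t|^2=|\lambda|^2/2$. If all $|\lambda_j|\le4/\delta$, then $\max_t|x_t|\le4Ln^{-1/6}\to0$. Since $V_t$ has bounded third moments, the characteristic function of $(\zeta_j)$ has modulus at most $e^{-|\lambda|^2/8}$ on this set.

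We now use Esseen's smoothing argument. For each real coordinate, bound the indicator of $[-r_j,r_j]$ by $K\{\sin(t/r_j)/(t/r_j)\}^2$. The Fourier transform of this function is at most $Kr_j$ and vanishes outside $[-2/r_j,2/r_j]$. Fourier inversion gives
\[
\Pr(|\zeta_j|\le r_j\text{ for all these }j)\le\prod_j(Kr_j)^2\le(K\ell^3)^{2L}e^{-H+2\ell+2}.
\]
The union bound over representatives and profiles is at most $\exp\{KL\log\ell-(1-\theta)a\ell^2\}$. This proves \eqref{eq:bad}.

\emph{Step 4: from local to global.}
Put $s=\lfloor D/\lceil\ell\rceil\rfloor$ and
\[
\phi(\omega)=\Big|\frac1s\sum_{k=0}^{s-1}e^{\ii k\omega}\Big|^{2\lceil\ell\rceil},\qquad
\phi_h(j)=\phi(\omega_{j-h})+\phi(\omega_{j+h}).
\]
Then $0\le\phi_h\le2$ and $\phi_h(h)\ge1$. Also $\phi(\omega_j)\le(K\ell/|j|)^{2\ell}$ for $\ell^{3/2}<|j|\le n/2$. Hence $\sum_{h\notin I_j}\phi_h(j)^2\le\delta^2/2$.

For $v\in\R^{dM}$ put $u_j=\sum_{k=0}^mv_ke^{\ii k\omega_j}$. Then $\phi_hu\in\mathcal W$. If $h$ is not bad,
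\[
\delta^2|u_h|^2\le\delta^2|\phi_hu|^2\le\sum_{j\notin I_h}\phi_h(j)^2|u_j|^2+4\sum_{j\in I_h\setminus\{0\}}|u_j'J_j|^2 .
\]
Suppose that $u_h=0$ at every bad $h$. Sum over $h$, noting that $j\in I_h$ exactly when $h\in I_j$. This gives
\[
\tfrac12\delta^2n|v|^2\le4L\sum_{j\ne0}|u_j'J_j|^2\le8Ln\,v'\Gamma(V+b)v .
\]
For the last inequality, adding $b$ does not change $J_j$ for $j\ne0$. Thus $u_j'J_j$ is the Fourier transform of the row $v'X(V+b)$, whose indices cover each residue modulo $n$ at most twice.

It follows that $v'\Gamma(V+b)v>x|v|^2$ for all nonzero $v$ in a subspace of codimension at most $2d$ times the number of bad indices. Take this bound as $N(x)$.
\end{proof}

Put $\eta=n^{-10}$, and define $T^\eta$ as $T$ with $\Gamma+\eta I$ and $\Gamma_0+\eta I$ in place of $\Gamma$ and $\Gamma_0$. Then
\begin{equation}\label{eq:reg}
|T-T^\eta|\le Kn\eta\|\Gamma^{-1}\|.
\end{equation}

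\begin{lemma}\label{lem:gauss}
Let $m\to\infty$. Then $\|T(Z)-T^\eta(Z)\|_{L^2}=O(n^{-8})$ and
\begin{align}
\mu_{n,m}&=\frac{d^2}2(m+1)+\frac{d(d^2-d-1)}6\,\frac{m^2}n+O\Big(\frac{m^3}{n^2}+\frac m{\sqrt n}\Big),\label{eq:mu}\\
s_{n,m}^2&=\tfrac23d^2m+O(1+m\sqrt c),\qquad \tau_{n,m}^2\le Kmc.\label{eq:s}
\end{align}
Moreover $s_{n,m}^2\ge am$. There is a constant $c_0>0$ such that $\tau_{n,m}^2\ge amc^2$ when $c\le c_0$.
\end{lemma}

\begin{proof}
All matrices are evaluated at $Z$ unless indicated.

\emph{Negative moments.}
By Lemma~\ref{lem:eig}, $\|\Gamma^{-1}\|\le n$ outside an event of probability $Kne^{-a\log^2n}$. In particular $\E\det\Gamma\ge n^{-dM}/2$. The Carbery--Wright inequality \cite{CW} states that a nonzero polynomial $P$ of degree $D$ in Gaussian variables satisfies $\Pr(|P|\le x\E|P|)\le KDx^{1/D}$. Applied to $\det\Gamma$ and $\det\Gamma_0$, it gives $\|T(Z)\|_{L^4}\le n^K$. With \eqref{eq:reg}, this proves the first claim. We may now work with $T^\eta$.

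For $x\le1/2$, the expected number of eigenvalues of $\Gamma$ in $[0,x]$ is at most $4\E\|\Gamma-I\|_2^2\le KM^2/n$. Taking the geometric mean with Lemma~\ref{lem:eig} bounds it by $KMe^{-a\log^2x}$ for $1/n\le x\le1/2$. Write
\[
\langle H\rangle_r=(\E\|H\|_r^r/M)^{1/r},\qquad B=\Gamma+\eta I-I,\qquad B_0=\Gamma_0+\eta I-I.
\]
Integrating the eigenvalue bound and using \eqref{eq:Amom}, we get for each fixed $r$
\begin{equation}\label{eq:neg}
\langle(I+B)^{-1}\rangle_r+\langle(I+B_0)^{-1}\rangle_r\le K,\qquad
\langle B\rangle_r\le K\sqrt c,\qquad \langle B_0\rangle_r\le Kn^{-1/2}.
\end{equation}
The bound for $(I+B_0)^{-1}$ follows by convexity, since $B_0$ is the block diagonal of $B$. With $\psi(x)=x-x^2/2-\log(1+x)$ and $Q=Q_{I_d}$, we have the identity
\begin{equation}\label{eq:split}
T^\eta=Q+\frac nm\{\tr\psi(B)-\tr\psi(B_0)\}.
\end{equation}

\emph{The mean.}
For $x>-1$,
\[
|\psi(x)+x^3/3-x^4/4+x^5/5|\le x^6\max\{1,(1+x)^{-1}\}.
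\]
By \eqref{eq:neg} and H\"older's inequality,
\[
\E(T^\eta-Q)=\frac nm\E\tr\Big(-\frac{A^3}3+\frac{A^4}4-\frac{A^5}5\Big)+O\Big(mc^2+\frac m{\sqrt n}\Big).
\]
We evaluate these traces by Wick's formula. In $\tr A^3$ the three lags are nonzero and sum to zero. The only pairings join the three factors head to tail, in one of two cyclic orders. The sums over coordinates give $d^3$ for one order and $d$ for the other, and each order has $n-O(m)$ positions in time.

In $\tr A^4$, with block indices $i_1,\dots,i_4$, the fourth cumulants contribute $O(mc^3)$. Products of covariances that pair equal lags involve only $O(m^2)$ index choices. Those that pair opposite lags require $i_1=i_3$, or $i_2=i_4$, or $i_1+i_3=i_2+i_4$. These cases have $m^3$, $m^3$ and $2m^3/3$ choices up to $O(m^2)$, with coordinate sums $d^3$, $d^3$ and $d$. Hence
\begin{align*}
\E\tr A^3&=(d^3+d)mc^2+O(mc^3+c^2),\\
\E\tr A^4&=(2d^3+2d/3)mc^2+O(mc^3+c^2).
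\end{align*}
In $\tr A^5$ there are $O(m^5)$ fifth cumulants, each $O(n^{-4})$. There are $O(m^4)$ nonzero products of a covariance and a third cumulant, each $O(n^{-3})$. So $\E\tr A^5=O(mc^3)$. Together with \eqref{eq:Qmom}, the coefficient of $m^2/n$ in the mean is
\[
-\frac{d^2}6-\frac{d^3+d}3+\frac{2d^3+2d/3}4=\frac{d(d^2-d-1)}6 .
\]

\emph{Upper bounds for the variance.}
For a unit sequence $u$, the symbol of $D_u\Gamma$ has norm at most $2|J_u||J_Z|$. By \eqref{eq:symbol} and H\"older's inequality,
\[
|D_u\tr\psi(B)|\le\|\psi'(B)\|_4\|D_u\Gamma\|_{4/3}\le K\|\psi'(B)\|_4M^{3/4}n^{-1/2}\Big(\int|J_Z|^4\Big)^{1/4}.
\]
Since $\psi'(x)=-x^2/(1+x)$, \eqref{eq:neg} gives $\langle\psi'(B)\rangle_4\le Kc$. The same bounds hold for $B_0$. The Gaussian Poincar\'e inequality now yields $\Var(T^\eta-Q)\le Kmc$. Gaussian integration by parts gives
\begin{equation}\label{eq:covQ}
\Cov(Q,|Z_t|^2)=\E Z_t'\nabla_tQ=\frac{2d^2}n\sum_{k=1}^mw_k\big(1\{t>k\}+1\{t\le n-k\}\big)=O(c).
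\end{equation}
These facts, \eqref{eq:Qmom} and Bessel's inequality prove \eqref{eq:s}.

\emph{Lower bound for $\tau_{n,m}$.}
Let $3m\le n$. Set $\chi_t=-1$ for $t\le m$, $\chi_t=1$ for $m<t\le2m$, and $\chi_t=0$ otherwise. With $u_t=\chi_tZ_t$,
\[
\sum_t\chi_t\Cov(T^\eta,|Z_t|^2)=\E D_uT^\eta .
\]
By \eqref{eq:covQ}, $\E D_uQ\ge d^2mc/3$. The entries of $D_u\Gamma$ are centered quadratic forms, with variance $O(m/n^2)$ and matrices of trace norm $O(m/n)$. Hence $\langle D_u\Gamma\rangle_2\le Kc$ and $\E\tr(B^2D_u\Gamma)=O(m^4/n^3)$. Writing $\psi'(x)=-x^2+x^3/(1+x)$, we obtain $\E D_u(T^\eta-Q)=O(mc^{3/2}+c)$ from \eqref{eq:neg} and \eqref{eq:split}. So $\E D_uT^\eta\ge amc$ for small $c$, and the Cauchy--Schwarz inequality gives $\tau_{n,m}^2\ge amc^2$.

\emph{Lower bound for $s_{n,m}$.}
By \eqref{eq:s} we may assume $c\ge c_1$ for a constant $c_1>0$. Put $F=-cT^\eta$. For a constant $R$ and $0<j<n/2$, let
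\[
u_t^{(j)}=R\sqrt{2/n}\cos(t\omega_j)e_1,\qquad \Lambda_j=e^{-R^2/2}\cosh\Big(\sum_tZ_t'u_t^{(j)}\Big).
\]
The $\Lambda_j$ are iid with mean one and variance less than $\cosh R^2$. With $u=u^{(j)}$,
\[
\Cov(F,\Lambda_j)=\tfrac12\E\{F(Z+u)+F(Z-u)\}-\E F(Z).
\]
The average of $\Gamma(Z+u)$ and $\Gamma(Z-u)$ is $\Gamma+\Gamma(u)$. The shift changes $\gamma(0)$ by a matrix that is $O(1/n)$ in every $L^r$, and whose average over the two signs is $R^2e_1e_1'/n$. Concavity of $\log\det$ for the first term of $F$, and Taylor's formula for the second, give
\begin{equation}\label{eq:covL}
\Cov(F,\Lambda_j)\le\E\log\det\{I+(I+B)^{-1}\Gamma(u^{(j)})\}-cR^2+o(1).
\end{equation}

Let $X_0$ have blocks $n^{-1}1\{1\le t+i\le n\}e_1$, and let $\Omega_j=\operatorname{diag}(e^{\ii k\omega_j})_{k=0}^m\otimes I_d$. Then $|v'X(u^{(j)})|^2\le2R^2|v'\Omega_jX_0|^2$ for real $v$. Divide the block rows of $X_0$ into $r$ consecutive groups of nearly equal size, and replace each by the first of its group. This gives $X_0=X_1+X_2$ with $\operatorname{rank}X_1\le r$. The rows of $X_1$ and $X_2$ have squared norms at most $1/n$ and $2/(rn)$. Put $P_{lj}=4R^2\operatorname{Re}(\Omega_jX_lX_l'\Omega_j^*)$. Then
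\[
\Gamma(u^{(j)})\le P_{1j}+P_{2j},\quad \operatorname{rank}P_{1j}\le2r,\quad
\sum_{j\in\mathbb Z_n}P_{1j}\le4R^2I,\quad\sum_{j\in\mathbb Z_n}P_{2j}\le\frac{8R^2}rI .
\]
Since $\log(1+x)\le\min(x,\sqrt x)$, the log-determinant in \eqref{eq:covL} is at most
\[
\{2r\tr(I+B)^{-1}P_{1j}\}^{1/2}+\tr(I+B)^{-1}P_{2j}.
\]
By \eqref{eq:neg}, the average of \eqref{eq:covL} over $j$ is at most $K(R\sqrt r+R^2/r)-c_1R^2+o(1)$. Choose $r$ and then $R$ so that this is below $-1$. Bessel's inequality gives $\Var F\ge an$, and hence $s_{n,m}^2\ge am$.
\end{proof}

In the next four lemmas, $m\ge\sqrt n/\log n$ and $G=T^\eta/\sqrt m$. We write $\xi\prec\alpha$, or $\xi=O_\prec(\alpha)$, if for all $\delta,D>0$ we have $\Pr(|\xi|>n^\delta\alpha)\le n^{-D}$ for large $n$, uniformly in all indices. Each derivative of $G$ is bounded by $n^K(1+|y|)^K$. The exceptional events therefore do not affect the moment bounds below. A \emph{modification} of $V$ replaces at most two entries by vectors of norm at most $2n^{1/4}$. Note that $\max_t|V_t|\le2n^{1/4}$ outside an exceptional event.

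\begin{lemma}\label{lem:der}
Put $\theta_{st}=1+c^{-1}1\{0<|s-t|\le m\}$, and fix $j,k\ge0$. Simultaneously at all modifications of a hybrid $V$, and for all unit sequences $u,v$,
\[
\text{\rm(a) }\ \partial_s^j\partial_t^kG\prec\theta_{st}\sqrt m\,n^{-(j+k)/2},\qquad
\text{\rm(b) }\ D_u\partial_t^kG\prec n^{-k/2},\qquad
\text{\rm(c) }\ D_uD_vG\prec m^{-1/2}.
\]
Bound {\rm(c)} holds wherever $\|X\|+\|\Gamma^{-1}\|\prec1$.
\end{lemma}

\begin{proof}
We have $\E|V_t|^r\le Kn^{(r-4)/4}$ for $r\ge4$. For $k\ge1$, the sum defining $\gamma(k)$ splits into two sums of independent terms. Rosenthal's inequality, with a polynomial grid in $\omega$, gives
\[
\sup_\omega|J_V(\omega)|\prec1,\qquad \gamma(k)\prec n^{-1/2},\qquad
\sum_{|s-t|\le m}|V_s|^2\prec m+\sqrt n\prec m,\qquad \sum_s|V_s|^4\prec n .
\]
Lemma~\ref{lem:eig} gives $\|\Gamma^{-1}\|\prec1$. These bounds persist under modification, which changes $X$ by $O(n^{-1/4})$ and $\gamma(k)$ by $O(n^{-1/2})$.

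Put $R_x=(\Gamma_0+xA+\eta I)^{-1}$, so that $\|R_x\|\prec1$ for $0\le x\le1$. Since $\tr R_0A=0$, Taylor's formula gives
\begin{equation}\label{eq:int}
G=\frac n{m^{3/2}}\int_0^1(1-x)\tr(R_xAR_xA)\,dx .
\end{equation}
A derivative of the integrand is a finite sum of traces of products. Each product contains two distinguished factors, which are $A$ or its derivatives. The other factors are resolvents and derivatives of $\Gamma_0+xA$.

The matrices $\Gamma,\Gamma_0,A$ are quadratic in $y$, and taking the block diagonal contracts every Schatten norm. By \eqref{eq:X}, such a factor with $i$ coordinate derivatives has operator norm $\prec n^{-i/2}$. If it also carries $D_u$, it has Frobenius norm $\prec\sqrt c\,n^{-i/2}$. A factor carrying $D_uD_v$ has trace norm $O(c)$. Finally,
\[
\|A\|_2\prec\frac m{\sqrt n},\qquad \|\partial_tA\|_2\prec\frac mn,\qquad
\|\partial_s\partial_tA\|_2\le\frac{K\sqrt m}n1\{0<|s-t|\le m\}.
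\]
For (a), use the Frobenius norm on the two distinguished factors. For (b), use it on the factor carrying $D_u$ and on a distinguished factor not carrying $D_u$. For (c), use it on the two differentiated factors, or use the trace norm if they coincide. All other factors are bounded in operator norm.
\end{proof}

Let $V^t$ denote $V$ with its $t$th entry set to zero, and define $V^{t,s}$ similarly. The function $G$ is invariant under a common orthogonal transformation of the $y_t$. Hence $\E\nabla_t^2G(Z)=g_tI_d$ for a scalar $g_t$, and $g_t\prec n^{-1/2}$ by Lemma~\ref{lem:der}(a).

\begin{lemma}\label{lem:conc}
For a hybrid $V$, put $b_t=\nabla_tG(V^t)$ and $H_t=\nabla_t^2G(V^t)-g_tI_d$. Then
\begin{gather}
\|b_t\|_{L^2}\prec n^{-1/2},\qquad \|H_t\|_{L^2}\prec n^{-1},\qquad \|\partial_t^3G(V^t)\|_{L^2}\prec n^{-3/2},\label{eq:L2}\\
\sum_s\E|b_t-\nabla_tG(V^{t,s})|^2\prec n^{-1},\qquad |b_t|+|\nabla_tG(V)|\prec n^{-1/4}.\label{eq:infl}
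\end{gather}
For every nonrandom sequence $u$, $\|D_uG(V)\|_{L^2}\prec m^{-1/2}|u|$.
\end{lemma}

\begin{proof}
Let $F$ have polynomially bounded derivatives. Suppose that, at every hybrid with at most one entry modified,
\[
|\nabla F|\prec\alpha,\qquad \partial_s^2F\prec\beta_s,\qquad \partial_s^3F\prec\beta_sn^{-1/2},\qquad\text{where }\sum_s\beta_s^2\le K\alpha^2
\]
and $\alpha\ge n^{-K}$. We claim that
\begin{equation}\label{eq:principle}
\sum_s\E\{F(V)-F(V^s)\}^2\prec\alpha^2,\qquad \|F(V)-\E F(Z)\|_{L^2}\prec\alpha .
\end{equation}
Indeed, $F(V)-F(V^s)=V_s'\nabla_sF(V^s)+O_\prec(\beta_s|V_s|^2)$, and $V_s$ is independent of $V^s$. Also $\nabla_sF(V^s)=\nabla_sF(V)+O_\prec(\beta_s|V_s|)$. This proves the first bound, and the Efron--Stein inequality gives $\Var F(V)\prec\alpha^2$. The derivative of $\E F(V)$ in the mixing weight is the sum over $s$ of the expected changes when $Z_s$ is replaced by $Y_s^*$. Two moments match, so this sum is $\prec n^{-1/2}\sum_s\beta_s\le K\alpha$. This proves the second bound.

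Apply \eqref{eq:principle} to $F(y)=\partial_t^kG(y^t)$, with $\alpha=n^{-k/2}$ and $\beta_s=\theta_{st}\sqrt m\,n^{-1-k/2}$. This is allowed because $\sum_s\theta_{st}^2\le Kn^2/m$. For $k=1,3$ the Gaussian mean vanishes, since $G$ is even. For $k=2$, Lemma~\ref{lem:der}(a) gives $\E\nabla_t^2G(Z^t)=g_tI_d+O_\prec(n^{-1})$. This proves \eqref{eq:L2} and the first part of \eqref{eq:infl}. For the odd function $F=D_uG$ with $|u|=1$, take $\alpha=m^{-1/2}$ and $\beta_s=1/n$.

It remains to prove the second part of \eqref{eq:infl}. Let $F^{(s)}$ be the value of $F$ when $V_s$ is replaced by an independent copy, and let $\E'$ integrate over that copy. By \cite[Theorem 2]{BBLM}, for $r\ge2$,
\[
\|F-\E F\|_{L^r}^2\le Kr\Big\|\sum_s\E'(F-F^{(s)})^2\Big\|_{L^{r/2}}.
\]
For $F(y)=\partial_tG(y^t)$, the sum is
\[
\prec\sqrt n\,\alpha^2+\max_s\beta_s^2\sum_s(1+|V_s|^4)\prec n^{-1/2}+m^{-1}\prec n^{-1/2}.
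\]
Thus $b_t\prec n^{-1/4}$. Finally $\nabla_tG(V)-b_t\prec n^{-1/2}|V_t|$.
\end{proof}

The next proof uses Lindeberg's replacement method (see \cite{Ch06}) along a path of mixtures, as in \cite{KY}. The part of $G$ that depends on the kurtosis is held fixed along the path.

\begin{lemma}\label{lem:clt}
For each real $\xi$,
\[
\E\exp\Big\{\ii\xi\Big(G(Y^*)-\frac{\mu_{n,m}}{\sqrt m}\Big)\Big\}-\exp\Big\{-\frac{\xi^2(s_{n,m}^2+\kappa\tau_{n,m}^2)}{2m}\Big\}\to0 .
\]
\end{lemma}

\begin{proof}
Put $l_t(x)=g_t(|x|^2-d)/2$, $L(y)=\sum_tl_t(y_t)$ and $G^\circ=G-L$. Independently for each $t$, let $V_t=Y_t^*$ with probability $\lambda$, and $V_t=Z_t$ otherwise. Define
\[
\Psi=G^\circ(V)+L(Y^*),\qquad \Psi_t=G^\circ(V^t)+\sum_{s\ne t}l_s(Y_s^*),\qquad\varphi(\lambda)=\E e^{\ii\xi\Psi}.
\]
Let $\Delta_t(x)$ be the change in $G^\circ(V^t)$ when its $t$th entry is set to $x$. Then
\[
\varphi'(\lambda)=\sum_t\E\Big[e^{\ii\xi\Psi_t}e^{\ii\xi l_t(Y_t^*)}\big\{e^{\ii\xi\Delta_t(Y_t^*)}-e^{\ii\xi\Delta_t(Z_t)}\big\}\Big].
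\]
The pair $(\Psi_t,V^t)$ is independent of $(Y_t^*,Z_t,V_t)$.

Write $\Delta_t(x)=b_t'x+x'H_tx/2+\mathcal R_t(x)$. By \eqref{eq:L2} and $\partial_t^4G\prec n^{-3/2}$, we have $\E|\mathcal R_t(x)|\prec n^{-3/2}$ for $x=Y_t^*$ and $x=Z_t$. Apply \eqref{eq:exp} with $\alpha=b_t'x$ and $\beta=x'H_tx/2$. Lemma~\ref{lem:conc} gives $\E|b_t|^3\prec n^{-5/4}$, so the errors sum to $O_\prec(n^{-1/4})$.

The terms of degree two in $x$ would cancel without the factor $e^{\ii\xi l_t(Y_t^*)}$. With it, they contribute at most $K\sum_t|g_t|\,\E(|b_t|^2+\|H_t\|)\prec n^{-1/2}$. Only the linear terms remain:
\[
\varphi'(\lambda)=\ii\xi\sum_t\E\big[e^{\ii\xi\Psi_t}b_t'u_t\big]+O_\prec(n^{-1/4}),\qquad
u_t=\E\big[Y_t^*e^{\ii\xi l_t(Y_t^*)}\big].
\]
The $u_t$ are nonrandom complex vectors with $|u_t|\le K|g_t|\prec n^{-1/2}$.

By Lemma~\ref{lem:der}(a),
\begin{equation}\label{eq:grad}
\nabla_tG(V)=b_t+(g_tI_d+H_t)V_t+O_\prec(n^{-1}|V_t|^2).
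\end{equation}
Since $V_t$ is centered and independent of $(\Psi_t,H_t)$, replacing $b_t$ by $\nabla_tG(V)$ costs $O_\prec(n^{-1/2})$ in total. Both $\nabla_tG(V)$ and $\Psi-\Psi_t$ are $\prec n^{-1/2}$ in $L^2$, so replacing $\Psi_t$ by $\Psi$ costs the same. The sum becomes $\E[e^{\ii\xi\Psi}D_uG(V)]$, which is $\prec m^{-1/2}$ by Lemma~\ref{lem:conc}. Hence $\varphi(1)-\varphi(0)\to0$, that is,
\begin{equation}\label{eq:factor}
\E e^{\ii\xi G(Y^*)}=\E e^{\ii\xi G^\circ(Z)}\,\E e^{\ii\xi L(Y^*)}+o(1).
\end{equation}

Gaussian integration by parts gives $\Cov(G(Z),|Z_t|^2)=dg_t$. So $L(Z)$ is the orthogonal projection of $G(Z)$ on the span of the variables $|Z_t|^2-d$. By Lemma~\ref{lem:gauss},
\[
\tfrac14\sum_tg_t^2=\tau_{n,m}^2/m+o(1),\qquad \Var G^\circ(Z)=(s_{n,m}^2-2d\tau_{n,m}^2)/m+o(1),
\]
and both are bounded. Pass to a subsequence along which they converge.

We have $|\nabla G^\circ(Z)|\prec1$ and $\|\nabla^2G^\circ(Z)\|\prec m^{-1/2}$. By \eqref{eq:SOP}, $G^\circ(Z)-\mu_{n,m}/\sqrt m$ has a centered normal limit with the limiting variance. This is also true, trivially, if that variance is zero. Next, $|Y_1^*|^2\to|Y_1|^2$ in $L^2$ and $\max_t|g_t|\to0$. By Lindeberg's theorem, $L(Y^*)$ has a centered normal limit with variance $\lim(\kappa+2d)\tau_{n,m}^2/m$. Adding the two variances in \eqref{eq:factor} completes the proof.
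\end{proof}

\begin{lemma}\label{lem:fit}
We have $T_m/\sqrt m=G(Y^*)+o_p(1)$. If $d=2$ and $\E\varepsilon_t^3=0$, then also $C_m-T_m=o_p(\sqrt m)$.
\end{lemma}

\begin{proof}
Write $Y,U$ for $Y^*,U^*$. We work on the event that $T_m=T(Y+U)$ and $K_n\le\log n$, whose probability tends to one. The terms of \eqref{eq:U} with $j>\log^2n$ can be absorbed in $r_t$.

As in Lemma~\ref{lem:der}, the sequences $u_t=Y_{t-j}$ and $u_t=Y_{t-j}\otimes Y_t$ satisfy $\sup|J_u|\prec1$. By \eqref{eq:X}, $|U|\prec1$ and $\|X(U-n^{-1/2}b)\|\prec n^{-1/2}$. Lemma~\ref{lem:eig} is uniform in the constant $b$. Thus $\|X\|+\|\Gamma^{-1}\|\prec1$ on the whole segment from $Y$ to $Y+U$. By \eqref{eq:reg} and Lemma~\ref{lem:der}(c),
\[
T_m/\sqrt m=G(Y)+D_UG(Y)+o_p(1).
\]
The terms $b$ and $r_t$ contribute $o_p(1)$ to $D_UG(Y)$, by Lemma~\ref{lem:conc}. There remain $O(\log^2n)$ terms with coefficients at most $\log n$. By linearity it suffices to show that each, taken with a fixed coefficient, is $\prec n^{-1/4}$ in $L^1$.

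\emph{Linear terms.}
Let $u_t=BY_{t-j}$ for $t\le n$, with $B$ fixed. We have $D_uG=-2nm^{-3/2}\tr\{(R_1-R_0)X(u)X'\}$. Let $\mathcal B$ be the matrix with $B$ on its $j$th block subdiagonal and zeros elsewhere. Then $X(u)=\mathcal BX+\mathcal E_1+\mathcal E_2$. Here $\mathcal E_1$ consists of the first $j$ block rows of $X(u)$, so $\|\mathcal E_1\|_1\prec1$. The matrix $\mathcal E_2$ corrects for the end of the sample. It has at most $j$ nonzero entries per row, each $O(n^{-1/4})$, so $\|\mathcal E_2\|_2\prec\sqrt m\,n^{-1/4}$. Also $\|R_1-R_0\|_2\prec m/\sqrt n$, and
\[
\tr\{(R_1-R_0)\mathcal B\Gamma\}=-\tr(R_0\mathcal BA)+O_\prec(m\eta)\prec m/\sqrt n .
\]
The last bound holds because this trace vanishes for $j=0$, and involves only the blocks $\gamma(j)$ of $A$ for $j\ge1$. Therefore
\[
n^{-1/2}D_uG\prec n^{1/2}m^{-3/2}\big(mn^{-1/2}+1+m^{3/2}n^{-3/4}\big)\prec n^{-1/4}.
\]

\emph{Bilinear terms.}
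With coordinate indices suppressed, such a term is $n^{-1/2}\sum_tY_{t-j}Y_t\,\partial_tG(Y)$ with $j\ge1$. Substitute \eqref{eq:grad}. The parts containing $H_t$ and the remainder are $\prec n^{-1/2}$ in $L^1$. The part containing $g_t$ has orthogonal summands and is $\prec n^{-1/2}$ in $L^2$.

What remains is $n^{-1/2}\sum_tY_tq_t$, where $q_t=Y_{t-j}b_t$ does not depend on $Y_t$. Let $q_t^s$ be $q_t$ with $Y_s$ set to zero. For $s\ne t$, independence gives
\[
\E(Y_sY_tq_sq_t)=\E\{Y_s(q_s-q_s^t)\,Y_t(q_t-q_t^s)\}.
\]
The second moment of the remaining sum is therefore at most
\[
\frac1n\sum_t\Big\{\E q_t^2+\sum_{s\ne t}\E(q_t-q_t^s)^2\Big\}\prec n^{-1/2}.
\]
Here we used $|Y_{t-j}|\le2n^{1/4}$, \eqref{eq:L2} and \eqref{eq:infl}; the term $s=t-j$ equals $\E q_t^2$. This proves the first assertion.

\emph{The lag-zero correlation.}
For a symmetric matrix $\Xi$, define $G(y;\Xi)$ by adding $I_M\otimes\Xi$ inside the resolvents in \eqref{eq:int}. Let $\hat\gamma(0)$ be the lag-zero covariance of $Y+U$. Deleting $\hat\rho_{12}(0)$ replaces it by a matrix $N=\hat\gamma(0)+\Xi$. In the basis $(\varepsilon,\varepsilon^2)$, $N$ is the diagonal part of $\hat\gamma(0)$, so $\tr(N^{-1}\Xi)=0$. If $\E\varepsilon_t^3=0$, both $N$ and $\hat\gamma(0)$ are $I_2+O_p(n^{-1/2})$. Hence
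\[
\Xi=O_p(n^{-1/2}),\qquad\tr\Xi=O_p(n^{-1}).
\]
Since $\|\Gamma^{-1}\|\prec1$ at $Y+U$, the matrix $\hat R(m)$ is positive definite with probability tending to one, and $C_m/\sqrt m=G(Y+U;\Xi)+o_p(1)$.

Expand in $\Xi$. Since $\|A\|_2^2\prec m$, the second order remainder is $\prec nm^{-1/2}\|\Xi\|^2$, which is negligible. The linear term is $\tr\{\Xi\,\mathcal G(Y+U)\}$ for a symmetric matrix function $\mathcal G$. Each entry of $\mathcal G$ is a sum of integrals like \eqref{eq:int}, with one more resolvent and one constant factor. So it satisfies the bounds of Lemma~\ref{lem:der}. Bounds (b) and (c), and \eqref{eq:principle} with $\alpha=1$ and $\beta_s=n^{-1/2}$, give
\[
\mathcal G(Y+U)=\E\mathcal G(Z)+O_p(n^{1/4}).
\]
By orthogonal invariance $\E\mathcal G(Z)=hI_2$, and $h\prec\sqrt m$ by (a). The linear term is therefore $h\tr\Xi+O_p(n^{-1/4})=o_p(1)$.
\end{proof}

\begin{theorem}\label{thm:main}
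Suppose that Assumption A holds and $m\to\infty$. Then
\begin{equation}\label{eq:main}
\frac{T_m-\mu_{n,m}}{(s_{n,m}^2+\kappa\tau_{n,m}^2)^{1/2}}\xrightarrow{D}\mathcal N(0,1).
\end{equation}
If $d=2$ and $\E\varepsilon_t^3=0$, the same holds with $C_m$ in place of $T_m$.

The centering satisfies \eqref{eq:mu}. The variance $s_{n,m}^2+\kappa\tau_{n,m}^2$ is of exact order $m$, and is asymptotic to $2d^2m/3$ if $m=o(n)$. If $m/n$ tends to a limit in $(0,c_0)$, then $\tau_{n,m}^2$ is also of exact order $m$, so the kurtosis term cannot be omitted unless $\kappa=0$.
\end{theorem}

\begin{proof}
Since $2d\tau_{n,m}^2\le s_{n,m}^2$, the variance is at least $\min\{1,1+\kappa/(2d)\}s_{n,m}^2$, and $\kappa>-2d$. The claims about the constants now follow from Lemma~\ref{lem:gauss}.

Every subsequence has a further subsequence on which either $m\le\sqrt n/\log n$ throughout or $m\ge\sqrt n/\log n$ throughout. In the first case $\mu_{n,m}=d^2m/2+O(1)$, and Lemma~\ref{lem:short} gives \eqref{eq:main}. It gives the same for $C_m$, because $\E\varepsilon_t^3=0$ implies $\varrho=0$. In the second case, apply Lemmas~\ref{lem:clt} and~\ref{lem:fit}.
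\end{proof}

\begin{corollary}\label{cor:explicit}
If Assumption A holds, $m\to\infty$ and $m=o(n^{4/5})$, then
\[
\Big(\frac{2d^2m}3\Big)^{-1/2}\Big\{T_m-\frac{d^2(m+1)}2-\frac{d(d^2-d-1)m^2}{6n}\Big\}\xrightarrow{D}\mathcal N(0,1).
\]
For $d=2$ the centering is $2(m+1)+m^2/(3n)$.
\end{corollary}

\begin{proof}
In this range the error in \eqref{eq:mu} is $o(\sqrt m)$.
\end{proof}

\subsection{Calibration Algorithm}

Theorem~\ref{thm:main} gives a test that requires neither refitting the model nor resampling the data.
\begin{enumerate}
\item Fit the \ARMA{} model. Form the centered powers $y_t$ of the residuals and compute $T_m=T(y)$.
\item Compute $\hat\kappa=n^{-1}\sum_t\{y_t'\gamma(0)^{-1}y_t\}^2-d(d+2)$.
\item Obtain the constants \eqref{eq:const}. They depend only on $(n,m,d)$ and can be evaluated to any accuracy by simulating standard normal vectors.
\item Reject when $T_m>\mu_{n,m}+x_\alpha(s_{n,m}^2+\hat\kappa\tau_{n,m}^2)^{1/2}$, where $x_\alpha$ is the upper $\alpha$ point of $\mathcal N(0,1)$.
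\end{enumerate}
By Lemma~\ref{lem:res}, $\sum_t|U_t|^4\le|U|^4=O_p(1)$. Linear invariance and the law of large numbers then give $\hat\kappa\to\kappa$ in probability. The test therefore has limiting size $\alpha$ along every sequence covered by Theorem~\ref{thm:main}.

\section{Studies on Asymptotic Size}\label{sec:size}

We now determine how far the fixed-lag distribution can be used. The \emph{fixed-lag test} takes its upper $\alpha$ critical value from the limit in \eqref{eq:MF} or from its gamma approximation. Let $\mathcal N$ be a standard normal variable.

\begin{corollary}\label{cor:size}
Suppose that Assumption A holds with $d=2$ and $m=o(n)$.
\begin{enumerate}
\item[\rm(i)] If $m\to\infty$ and $m^{3/2}/n\to\lambda\in[0,\infty]$, the fixed-lag test applied to $T_m$ has limiting size
\[
\Pr\big(\mathcal N>x_\alpha-\lambda/\sqrt{24}\big).
\]
The same holds for $C_m$ if $\E\varepsilon_t^3=0$.
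\item[\rm(ii)] Let $\E\varepsilon_t^3=0$ and let the model be fitted by least squares. The Kolmogorov distance between the laws of $C_m$ and $\sum_{i=1}^{4m}\lambda_i\chi^2_{1,i}$ tends to zero if and only if $m=o(n^{2/3})$.
\item[\rm(iii)] If $m\to\infty$ and $m\le\sqrt n/\log n$, the fixed-lag test applied to $C_m$ has limiting size $\Pr\{\mathcal N>x_\alpha/(1+\varrho^2)\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Center both reference laws at $2m$ and divide by $(8m/3)^{1/2}$. As $m\to\infty$ they converge to $\mathcal N(0,1)$; for the weighted sum this follows from Lyapunov's theorem, since $0\le\lambda_i\le1$. By \eqref{eq:mu},
\[
\frac{\mu_{n,m}-2m}{(8m/3)^{1/2}}=\frac{m^{3/2}}{\sqrt{24}\,n}\{1+O(c)\}+o(1).
\]
Theorem~\ref{thm:main} now gives (i), and gives (ii) along subsequences on which $m\to\infty$. Lemma~\ref{lem:short} gives (iii).

It remains to prove (ii) for fixed $m$. When $\E\varepsilon_t^3=0$, the vector $\E\dot f(\varepsilon_t)$ is a multiple of $e_1$. By Lemma~\ref{lem:res}, estimation then affects only the $(1,1)$ entries in \eqref{eq:quad}, where $P=I_2$. Under least squares these entries are asymptotically linear in the autocorrelations of $\varepsilon_t$, with limit $\mathcal N(0,I_m-\mathcal Q)$ \cite{McL}. The products $Y_{t-k,a}Y_{t,b}$, $k\ge1$, are orthonormal stationary martingale differences. By the martingale central limit theorem, the other $3m$ entries are asymptotically standard normal and independent of these and of each other. Thus \eqref{eq:MF} holds.
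\end{proof}

\begin{remark}
For $d=1$ the coefficient of $m^2/n$ in \eqref{eq:mu} is $-1/6$, and the standardized shift is $-\lambda/\sqrt{24}$. So at $m\asymp n^{2/3}$ the unmixed log-determinant test becomes conservative, while the mixed test rejects too often.
\end{remark}

\begin{remark}
Part (iii) explains why the lag-zero correlation is restored. The skewed Student innovations simulated in \cite[Table 3]{MF} have skewness $0.85$ and excess kurtosis $1.73$, so $\varrho^2\approx0.194$. At the 5\% level the formula gives a size of about 8.4\%. The sizes reported there for $C_{10}$ are 8.9\%, 8.0\% and 8.5\%.
\end{remark}

\section{Discussion}\label{sec:disc}

The mixed determinant statistic $T_m$ has three regimes as $m$ diverges. Up to $m=o(n^{2/3})$, the fixed-lag distribution remains valid, and normality of the innovations is not needed. From there up to $m=o(n)$, the centering changes but the limit is still distribution free. At proportional lags the variance also involves $\kappa$. Theorem~\ref{thm:main} covers all three with one standardization, which does not depend on the \ARMA{} parameters or on the choice of $\sqrt n$ consistent estimator.

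Several cases are not covered. The innovations must be independent, so uncorrelated but dependent errors are excluded. The condition $\bar c<1/d$ comes from Lemma~\ref{lem:eig}, which uses only the $n$ Fourier frequencies, and we do not claim that it is optimal for $d\ge2$. For skewed innovations, the original statistic $C_m$ is treated only for $m\le\sqrt n/\log n$. Finally, the results are asymptotic and concern the null hypothesis. No simulations were run for this article, and the finite-sample accuracy and power of the recalibrated test remain to be studied.

\begin{thebibliography}{99}\small

\bibitem{Ball} K. Ball, Volumes of sections of cubes and related problems, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1376, Springer, 1989, 251--260.

\bibitem{BBS} A. Basak, A. Bose and S. Sen, Limiting spectral distribution of sample autocovariance matrices, \emph{Bernoulli} 20 (2014), 1234--1259.

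\bibitem{BBLM} S. Boucheron, O. Bousquet, G. Lugosi and P. Massart, Moment inequalities for functions of independent random variables, \emph{Ann. Probab.} 33 (2005), 514--560.

\bibitem{BP} G.E.P. Box and D.A. Pierce, Distribution of residual autocorrelations in autoregressive-integrated moving average time series models, \emph{J. Amer. Statist. Assoc.} 65 (1970), 1509--1526.

\bibitem{CW} A. Carbery and J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$, \emph{Math. Res. Lett.} 8 (2001), 233--248.

\bibitem{Ch06} S. Chatterjee, A generalization of the Lindeberg principle, \emph{Ann. Probab.} 34 (2006), 2061--2076.

\bibitem{Ch09} S. Chatterjee, Fluctuations of eigenvalues and second order Poincar\'e inequalities, \emph{Probab. Theory Related Fields} 143 (2009), 1--40.

\bibitem{DR} P. Duchesne and R. Roy, On consistent testing for serial correlation of unknown form in vector time series models, \emph{J. Multivariate Anal.} 89 (2004), 148--180.

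\bibitem{Hong} Y. Hong, Consistent testing for serial correlation of unknown form, \emph{Econometrica} 64 (1996), 837--864.

\bibitem{JN} J. Jasiak and A. Manafi Neyazi, GCov-based portmanteau test, arXiv:2312.05373.

\bibitem{KMS} Kiran Kumar A.S., S.N. Maurya and K. Saha, Linear eigenvalue statistics of $XX'$ matrices, arXiv:2305.02808.

\bibitem{KY} A. Knowles and J. Yin, Anisotropic local laws for random matrices, \emph{Probab. Theory Related Fields} 169 (2017), 257--352.

\bibitem{LM} J.-W. Lin and A.I. McLeod, Improved Pe\~na--Rodriguez portmanteau test, \emph{Comput. Statist. Data Anal.} 51 (2006), 1731--1738.

\bibitem{LSW} D.-Z. Liu, X. Sun and Z.-D. Wang, Fluctuation of eigenvalues for random Toeplitz and related matrices, arXiv:1010.3394.

\bibitem{LB} G.M. Ljung and G.E.P. Box, On a measure of lack of fit in time series models, \emph{Biometrika} 65 (1978), 297--303.

\bibitem{Mahdi} E. Mahdi, New goodness-of-fit tests for time series models, arXiv:2008.08176.

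\bibitem{MF} E. Mahdi and T.J. Fisher, Bootstrapping a powerful mixed portmanteau test for time series, arXiv:2005.00971.

\bibitem{MM} E. Mahdi and A.I. McLeod, Improved multivariate portmanteau test, \emph{J. Time Series Anal.} 33 (2012), 211--222.

\bibitem{McL} A.I. McLeod, On the distribution of residual autocorrelations in Box--Jenkins models, \emph{J. Roy. Statist. Soc. Ser. B} 40 (1978), 296--302.

\bibitem{ML} A.I. McLeod and W.K. Li, Diagnostic checking ARMA time series models using squared-residual autocorrelations, \emph{J. Time Series Anal.} 4 (1983), 269--273.

\bibitem{PR1} D. Pe\~na and J. Rodr\'iguez, A powerful portmanteau test of lack of fit for time series, \emph{J. Amer. Statist. Assoc.} 97 (2002), 601--610.

\bibitem{PR2} D. Pe\~na and J. Rodr\'iguez, The log of the determinant of the autocorrelation matrix for testing goodness of fit in time series, \emph{J. Statist. Plann. Inference} 136 (2006), 2706--2718.

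\bibitem{PV} Z. Psaradakis and M. V\'avra, Portmanteau tests for linearity of stationary time series, \emph{Econometric Rev.} 38 (2019), 248--262.

\bibitem{RV} M. Rudelson and R. Vershynin, Smallest singular value of a random rectangular matrix, \emph{Comm. Pure Appl. Math.} 62 (2009), 1707--1739.

\bibitem{Turan} P. Tur\'an, \emph{On a New Method of Analysis and Its Applications}, Wiley, New York, 1984.

\end{thebibliography}

\end{document}
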